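# Efficiently List-Recoverable Reed-Solomon Codes beyond the Johnson Bound in Every Characteristic

Claude

*Autonomous unpublished manuscript*

**Abstract**

We choose evaluation points for Reed-Solomon codes over extension fields so that the Frobenius conjugates of a symbol behave like the correlated symbols of a Parvaresh-Vardy code. The constructions work in every characteristic, including two. The codes are ordinary Reed-Solomon codes, with no folding and no passing to a subcode. We obtain the following results for rate $R$ and input lists of size $\ell$.

- (*Agreement $2R+\epsilon$ in near-linear time*) For constants $\ell$ and $\epsilon$ with $2R+\epsilon\le 1$, we construct in deterministic polynomial time Reed-Solomon codes of length $n$, over fields of polynomial size, that are list recoverable from agreement $2R+\epsilon$ with constant list size. Decoding takes randomized time $n\,\mathrm{poly}(\log n)$ or deterministic polynomial time. This beats the Johnson bound $\sqrt{\ell R}$ for $R<1/4$ when $\ell=1$, and for $R<1/2$ when $\ell\geq 2$.
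- (*Fields of quadratic size*) For constants $\ell,R,\epsilon$, explicit codes of length $q-1$ over $\mathbb{F}_{q^2}$ are list recoverable in polynomial time from agreement $(4\ell R^2)^{1/3}+\epsilon$.
- (*Long input lists*) A low-rate variant handles growing $\ell$. For every constant $s$, it gives a Kautz-Singleton matrix with $d^{1+1/s}\mathrm{poly}(\log N)$ rows that filters the heavy hitters of non-negative signals in time $\mathrm{poly}(d\log N)$.

The earlier efficient decoders for Reed-Solomon codes beyond the Johnson bound that we know of all require large characteristic.

**1998 ACM Subject Classification** E.4 Coding and Information Theory, F.2.1 Computations in Finite Fields

**Keywords and phrases** Reed-Solomon Codes, List Recovery, List Decoding, Johnson Bound, Compressed Sensing

## 1 Introduction

In the *list recovery* problem we are given a set of at most $\ell$ symbols for each of the $n$ positions of a code. The task is to output every codeword whose symbol lies in the given set in at least an $\alpha$ fraction of the positions. The case $\ell=1$ is list decoding. For a code of rate $R$, one would like the agreement $\alpha$ to be close to $R$, the output to be short, and the algorithm to be fast.

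Ngo, Porat and Rudra [21] showed that efficient list recovery gives compressed sensing with sub-linear time decoding. Their construction for general signals uses Reed-Solomon (RS) codes. These are linear and have optimal distance, but the Guruswami-Sudan algorithm [14] list recovers them only up to the *Johnson bound*
$$\alpha>\sqrt{\ell R}.$$
This forces $R<1/\ell$, and leads to a number of measurements that is quadratic in the sparsity. To do better, [21] switches to Parvaresh-Vardy codes [22] in characteristic two. These attach several correlated polynomials to each message, at a cost in rate and in linearity over the alphabet. We ask whether RS codes can do the job themselves.

In large characteristic, recent work gives a strong answer for constant $\ell$. Brakensiek, Chen, Putterman, Zhang and Zheng [7] and Jeronimo [18] decode RS codes over prime fields from agreement $R+\epsilon$, on arbitrary evaluation points (see also [17]). The running time is a polynomial whose degree depends on $\epsilon$.

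No such theorem can hold over all fields. Guruswami and Rudra [12] showed that the Johnson bound is the true limit for list recovery of certain full-length RS codes over extension fields. Alrabiah, Goyal and Guruswami [1] proved a similar limit for list decoding at constant rate. In small characteristic, therefore, the evaluation points have to be chosen.

Random evaluation points give short lists [2, 6, 8, 20]. Lund and Potukuchi [20] asked for explicit ones, and Chatterjee et al. [9] recently gave deterministic constructions for list decoding. These results bound the size of the list. We know of no efficient algorithm that finds the list beyond the Johnson bound for any family of constant-rate RS codes in characteristic two. The closest algorithms are those of Guruswami and Xing [16] and of Berman, Shany and Tamo [5], which reach capacity for *subcodes* of RS codes.

**Our Results.** Our main result (Theorem 3.7) concerns the RS code over $\mathbb{F}_{q^m}$ with evaluation points
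$$a+\beta/a,\qquad a\in\mathbb{F}_q^*,$$
where $q$ is any prime power and $m=O(\ell^2/\epsilon^2)$. For all but a $1/q$ fraction of $\beta\in\mathbb{F}_{q^m}$, this code is list recoverable from agreement
$$\alpha=2R+\epsilon,$$
with a list size that depends only on $\ell$ and $\epsilon$. For constant $\ell$ and $\epsilon$, a suitable $\beta$ can be found in deterministic polynomial time, and decoding takes randomized near-linear time. The agreement is independent of $\ell$ and is within a factor of about two of capacity. For example, at rate $1/100$ the algorithm corrects almost $98\%$ of errors, where the Johnson bound allows $90\%$.

The second result (Theorem 3.8) takes $m=2$ and any primitive element $\beta$. It reaches agreement $(4\ell R^2)^{1/3}+\epsilon$ over a field of size $(n+1)^2$, for constant $\ell,R,\epsilon$. For list decoding, this beats the Johnson bound when $R<1/16$.

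The third result (Theorem 4.1) gives low-rate RS codes for input lists much longer than the block length. These can serve as the outer codes in the filtering step of [21] for non-negative signals (Corollary 4.2).

The results have some limits. We do not reach agreement $R+\epsilon$, and we obtain nothing for $R\geq1/2$. Over prime fields, [7, 18] tolerate more errors and need no special points. Corollary 4.2 shows what the plain Kautz-Singleton matrix can do, but it does not use fewer measurements than the filters of [21].

**Our Techniques.** If $G$ has coefficients in $\mathbb{F}_{q^m}$ and $a\in\mathbb{F}_q$, then $G(a)^q=G^\sigma(a)$, where $\sigma$ raises each coefficient to the power $q$. Thus one symbol reveals the values of all the conjugates of $G$. Guruswami and Xing [16] used this to derive a linear equation in $G,G^\sigma,\dots,G^{\sigma^s}$, and our interpolation step is theirs. The equation confines each successive coefficient of $G$ to a translate of an $\mathbb{F}_q$-subspace of dimension at most $s$. That can leave exponentially many solutions, so they pass to a subcode defined by a subspace design.

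Our observation is that the substitution $G(T)=f(T+\beta/T)$ makes the subcode unnecessary. The map $T+\beta/T$ has two poles, $0$ and $\infty$, and both are defined over $\mathbb{F}_q$. If $f$ has leading term $cX^j$, then $G$ has highest term $cT^j$ and lowest term $\beta^jcT^{-j}$. Reading the same equation from its two ends gives two constraints, $c\in W$ and $\beta^jc\in W'$. The subspaces $W$ and $W'$ do not depend on $j$, but the multiplier $\beta^j$ does. We prove that, for a suitable $\beta$ and messages of degree less than $k$,
$$\sum_{j<k}\dim\,(W\cap\beta^{-j}W')\le s^2$$
for *all* subspaces $W,W'$ of dimension at most $s$. The solutions therefore lie in a space of constant dimension. The substitution doubles the range of exponents, which accounts for the factor two in the agreement.

We then prune this space by the method of Kopparty, Ron-Zewi, Saraf and Wootters [19]. The near-linear running time comes from divide and conquer, as in the decoders of Goyal, Harsha, Kumar and Shankar [11] for folded RS and multiplicity codes.

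For $m=2$ we use the symmetry $G(T)=G(\beta/T)$ and its conjugate to eliminate $G^\sigma$. What remains is a functional equation of the kind that Guruswami and Rudra [13] solve for folded RS codes. For long input lists we replace $T+\beta/T$ by a polynomial of higher degree, chosen so that the root-finding method of [22, 13, 15] applies directly.

## 2 Coding Theory Facts

Let $K$ be a finite field and let $1\le k\le n$. An $[n,k]$ *RS code* over $K$ consists of the evaluations of all polynomials in $K[X]$ of degree less than $k$ at $n$ fixed distinct points of $K$. Its rate is $R=k/n$. A nonzero codeword has fewer than $k$ zeros.

Given a set $S_a\subseteq K$ for each position $a$, the *agreement* of a codeword $c$ is the fraction of positions with $c(a)\in S_a$. A code is *$(\alpha,\ell,L)$-list recoverable* if, whenever all $|S_a|\le\ell$, at most $L$ codewords have agreement at least $\alpha$.

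We use the following standard algorithms. Multiplying polynomials of degree at most $n$, and evaluating one at $n$ points, take $n\,\mathrm{poly}(\log n)$ field operations [10]. Over a field $K$ of characteristic $p$, one can factor a polynomial of degree $e$ [4], and construct an irreducible polynomial of degree $e$ [23], in deterministic time $\mathrm{poly}(p,e,\log|K|)$.

The following two lemmas are known. Their proofs are in Appendix A.

▶ **Lemma 2.1** (cf. [3]). *Consider $u$ conditions on polynomials $P_1,\dots,P_r\in K[T]$, each of the form $\sum_i e_iP_i(a)=0$ with $a,e_1,\dots,e_r\in K$. There is a nonzero solution with all degrees at most $u/r$, and one can be found with $u\,\mathrm{poly}(r,\log u)$ operations in $K$.*

▶ **Lemma 2.2** ([19, 24]). *Let $\mathcal H$ be an affine $\mathbb{F}_q$-subspace of dimension at most $u$ in an $[n,k]$ RS code over $\mathbb{F}_{q^m}$. Fix input sets of size at most $\ell$, let $R<\alpha\le1$, and put $L=(\ell/(\alpha-R))^u$. Then at most $L$ members of $\mathcal H$ have agreement at least $\alpha$. Given an affine basis of $\mathcal H$, a randomized algorithm outputs exactly these members, with probability at least $1-1/n$, in time $nL\,\mathrm{poly}(u,\ell,m,\log q,\log L)$.*

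## 3 Constructions based on a map with two poles

Throughout this section $K=\mathbb{F}_{q^m}$ with $m\geq 2$, and $1\le k\le n<q$. Dimensions are over $\mathbb{F}_q$ unless stated otherwise. Let $\sigma$ be the automorphism of $K(T)$ that fixes $T$ and raises constants to the power $q$. For a Laurent polynomial $G$ over $K$,
$$G^{\sigma^i}(a)=G(a)^{q^i}\qquad\text{for all } a\in\mathbb{F}_q^*. \tag{1}$$

Fix $I\subseteq\mathbb{F}_q^*$ of size $n$ and $\beta\in K\setminus\mathbb{F}_q$. The equality $a+\beta/a=b+\beta/b$ implies $a=b$ or $ab=\beta$. Hence the points $a+\beta/a$ with $a\in I$ are distinct. Let $C_\beta$ be the $[n,k]$ RS code on these points, with positions indexed by $I$. For a message $f$, put
$$G_f(T)=f(T+\beta/T).$$
The codeword of $f$ is $(G_f(a))_{a\in I}$.

Since $G_f(\beta/T)=G_f(T)$, the coefficient of $T^{-j}$ in $G_f$ is $\beta^j$ times that of $T^j$. Thus
$$G_f(T)=c_0+\sum_{j=1}^{k-1}c_j\left(T^j+\beta^jT^{-j}\right). \tag{2}$$
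The map $f\mapsto(c_0,\dots,c_{k-1})$ is $K$-linear and injective, so it is a bijection onto $K^k$.

### 3.1 Choosing the evaluation points

▶ **Definition 3.1.** Let $s\geq1$. An *$(s,k)$-determinant* is a polynomial of the form
$$\det\left[\ \mathrm{diag}(Z^{j_1},\dots,Z^{j_r})\,U\ \middle|\ V\ \right]\in\mathbb{F}_q[Z].$$
Here $0\le j_1,\dots,j_r<k$, and $U,V$ are matrices over $\mathbb{F}_q$ with $r$ rows, at most $s$ columns each, and $r$ columns in total. We call $\beta\in K$ *$(s,k)$-generic* if $K=\mathbb{F}_q(\beta)$ and $\beta$ is not a root of any nonzero $(s,k)$-determinant.

▶ **Lemma 3.2.** *If $m\geq4(s^2+s+1)$, then all but at most a $1/q$ fraction of the elements of $K$ are $(s,k)$-generic. One of them can be found in deterministic time $q^{O(m)}$.*

**Proof.** There are at most $(s+1)^2k^{2s}q^{4s^2}$ choices of the shapes, exponents and entries in Definition 3.1. Each determinant has degree at most $s(k-1)$. We have $k<q$ and $s(s+1)^2\le2^{2s+1}$. So the total number of roots of the nonzero determinants is at most
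$$s(s+1)^2q^{4s^2+2s+1}\le q^{4s^2+4s+2}\le q^{m-2}.$$
The proper subfields of $K$ that contain $\mathbb{F}_q$ have at most $2q^{m/2}\le q^{m-2}$ elements in total. Hence at most $2q^{m-2}\le q^{m-1}$ elements are not generic. To find a generic element, test every generator of $K$ against every determinant. ◀

The next lemma is the heart of the construction. For polynomials in an indeterminate it would follow by comparing degrees. Genericity lets us lift the problem to that setting, even though $k$ may be far larger than the degree $m$ of $\beta$.

▶ **Lemma 3.3.** *Let $\beta$ be $(s,k)$-generic. For all $\mathbb{F}_q$-subspaces $W,W'\subseteq K$ of dimension at most $s$,*
$$\sum_{j=0}^{k-1}\dim\left(W\cap\beta^{-j}W'\right)\le s^2 .$$

**Proof.** Put $W_j=W\cap\beta^{-j}W'$. Choose a basis of each $W_j$ and list all these basis elements as $w_1,w_2,\dots$, where $w_i$ comes from the basis of $W_{j_i}$. Choose $b,b'\in K^s$ whose entries span $W$ and $W'$, respectively. There are $u_i,v_i\in\mathbb{F}_q^s$ such that
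$$w_i=\langle u_i,b\rangle,\qquad \beta^{j_i}w_i=\langle v_i,b'\rangle .$$
Let $\Gamma(Z)$ be the matrix with $2s$ columns whose $i$th row is $(Z^{j_i}u_i,\,-v_i)$. Then $(b,b')\in\ker\Gamma(\beta)$.

We first lift this kernel vector to $\mathbb{F}_q[Z]$. Let $r$ be the rank of $\Gamma(Z)$ over $\mathbb{F}_q(Z)$. Choose a nonzero $r\times r$ minor $\delta(Z)$, with column set $J$. (If $r=0$, take $\delta=1$.) Every minor of $\Gamma(Z)$ is an $(s,k)$-determinant, so $\delta(\beta)\neq0$. All larger minors vanish identically. Thus $\Gamma(\beta)$ has rank $r$ over $K$.

For each column $c\notin J$, Cramer's rule gives a vector $e_c(Z)\in\mathbb{F}_q[Z]^{2s}$ in the kernel of $\Gamma(Z)$ that is supported on $J\cup\{c\}$ and has $c$th entry $\delta(Z)$. The $2s-r$ vectors $e_c(\beta)$ are independent over $K$, so they form a $K$-basis of $\ker\Gamma(\beta)$. Expand $(b,b')$ in this basis. Since $K=\mathbb{F}_q[\beta]$, each coefficient is the value at $\beta$ of a polynomial over $\mathbb{F}_q$. Using these polynomials as coefficients for the $e_c(Z)$, we obtain $\tilde b,\tilde b'\in\mathbb{F}_q[Z]^s$ with
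$$(\tilde b,\tilde b')\in\ker\Gamma(Z),\qquad \tilde b(\beta)=b .$$

Let $\widetilde W,\widetilde W'\subseteq\mathbb{F}_q[Z]$ be the spans of the entries of $\tilde b$ and $\tilde b'$. Both have dimension at most $s$. The polynomials $\tilde w_i=\langle u_i,\tilde b\rangle$ satisfy
$$\tilde w_i\in\widetilde W,\qquad Z^{j_i}\tilde w_i=\langle v_i,\tilde b'\rangle\in\widetilde W',\qquad \tilde w_i(\beta)=w_i .$$
Let $\widetilde W_j$ be the span of those $\tilde w_i$ with $j_i=j$. Their values at $\beta$ are independent, so $\dim\widetilde W_j=\dim W_j$.

In a finite-dimensional space of polynomials, the number of distinct degrees of nonzero elements equals the dimension. Let $\Delta$ and $\Delta'$ be the sets of degrees in $\widetilde W$ and $\widetilde W'$. Each degree $e$ in $\widetilde W_j$ gives a pair $(e,e+j)\in\Delta\times\Delta'$, and this pair determines both $e$ and $j$. Therefore $\sum_j\dim W_j\le|\Delta||\Delta'|\le s^2$. ◀

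### 3.2 List recovery from agreement $2R+\epsilon$

Let $\beta$ be $(s,k)$-generic, and assume that
$$\alpha\stackrel{def}{=}2R+\frac{\ell}{s+2}\le1 .$$
We decode $C_\beta$ with Algorithm 1.

---
**Algorithm 1** List recovery of $C_\beta$

**Input:** sets $S_a\subseteq K$ of size at most $\ell$, for $a\in I$.

1. Use Lemma 2.1 to find $B,A_0,\dots,A_s\in K[T]$, not all zero and of degree at most $D=\lfloor\ell n/(s+2)\rfloor$, such that
$$B(a)+\sum_{i=0}^sA_i(a)\,y^{q^i}=0\qquad\text{for all } a\in I,\ y\in S_a .$$
2. If $A_0=\dots=A_s=0$, return the empty list.
3. Compute the affine space $\mathcal H$ of Lemma 3.5.
4. Use Lemma 2.2 to return the members of $\mathcal H$ with agreement at least $\alpha$.
---

We first show that every codeword we are looking for satisfies one equation. We then show that the solutions of this equation lie in a small space that can be computed quickly.

▶ **Lemma 3.4.** *If the codeword of $f$ has agreement at least $\alpha$, then*
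$$B+\sum_{i=0}^sA_i\,G_f^{\sigma^i}=0. \tag{3}$$

**Proof.** The left side is a Laurent polynomial with exponents between $-(k-1)$ and $D+k-1$. If it is nonzero, it has at most $D+2k-2$ nonzero roots. By (1), it vanishes at every $a\in I$ with $G_f(a)\in S_a$. There are at least $\alpha n\geq D+2k$ such positions. ◀

If all the $A_i$ are zero, then $B\ne0$ and (3) has no solution. This justifies Step 2.

▶ **Lemma 3.5.** *Suppose that some $A_i$ is nonzero. In time $n\,\mathrm{poly}(s,m,\log q)$ one can compute an affine basis of an affine $\mathbb{F}_q$-subspace $\mathcal H\subseteq C_\beta$, of dimension at most $s^2$, that contains the codeword of every solution of (3).*

**Proof.** Write $A_{i,e}$ and $B_e$ for the coefficients of $T^e$ in $A_i$ and $B$. Let $e^+$ and $e^-$ be the largest and the smallest exponent that occurs in any $A_i$. For $h\geq0$, define $\mathbb{F}_q$-linear maps on $K$ by
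$$\Lambda_h(y)=\sum_{i=0}^sA_{i,\,e^+-h}\,y^{q^i},\qquad \Lambda'_h(y)=\sum_{i=0}^sA_{i,\,e^-+h}\,y^{q^i}.$$
Both $\Lambda_0$ and $\Lambda_0'$ are nonzero polynomials of degree at most $q^s$. Hence their kernels $W$ and $W'$ have dimension at most $s$.

Let $f$ solve (3), and expand $G_f$ as in (2). For $0\le j<k$, the coefficients of $T^{e^++j}$ and $T^{e^--j}$ in (3) give
$$\Lambda_0(c_j)=r_j,\qquad \Lambda'_0(\beta^jc_j)=r_j',$$
where
$$r_j=-B_{e^++j}-\sum_{h=1}^{k-1-j}\Lambda_h(c_{j+h}),\qquad r'_j=-B_{e^--j}-\sum_{h=1}^{k-1-j}\Lambda'_h(\beta^{j+h}c_{j+h}). \tag{4}$$
Note that both $r_j$ and $r'_j$ depend only on $c_{j+1},\dots,c_{k-1}$.

The map $\Phi_j(c)=(\Lambda_0(c),\Lambda_0'(\beta^jc))$ has kernel $W_j=W\cap\beta^{-j}W'$. Choose an $\mathbb{F}_q$-linear map $\Psi_j:K^2\to K$ that is a left inverse of $\Phi_j$ on some complement of $W_j$. Then $c-\Psi_j(\Phi_j(c))\in W_j$ for all $c\in K$. So every solution satisfies
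$$c_j=\Psi_j(r_j,r_j')+w_j\qquad\text{for some } w_j\in W_j. \tag{5}$$

Now take any $(w_0,\dots,w_{k-1})\in\prod_jW_j$. Running (4) and (5) from $j=k-1$ down to $j=0$ defines a vector $(c_j)$, and hence a codeword. This codeword is an $\mathbb{F}_q$-affine function of $(w_j)$. Let $\mathcal H$ be the image of this function. It contains the codeword of every solution, and Lemma 3.3 gives $\dim\mathcal H\le\sum_j\dim W_j\le s^2$.

It remains to bound the running time. Each pair $W_j,\Psi_j$ is found by linear algebra in dimension $O(m)$. We need at most $s^2+1$ runs of the recurrence: one for the zero vector, and one for each basis vector of $\prod_jW_j$.

Each run is done by divide and conquer. To process an interval of indices, first process its upper half. Then add the contribution of the upper half to the sums (4) for all indices of the lower half. Then process the lower half. For each $i$, the contribution to each of the two sums is a convolution. The middle step thus costs $2(s+1)$ products of polynomials whose degrees are at most the length of the interval. A run therefore takes time $k\,\mathrm{poly}(s,m,\log q)$. Multipoint evaluation of $T^{k-1}G_f$ on $I$ then gives the codeword. ◀

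Putting the two steps together gives the following.

▶ **Theorem 3.6.** *Let $\beta$ be $(s,k)$-generic and let $\alpha=2R+\ell/(s+2)\le1$. Then $C_\beta$ is $(\alpha,\ell,L)$-list recoverable with $L=(s+2)^{s^2}$. Algorithm 1 outputs the list with probability at least $1-1/n$ in time $nL\,\mathrm{poly}(s,m,\log q)$. The list can also be computed deterministically in time $q^{s^2}n\,\mathrm{poly}(s,m,\log q)$.*

**Proof.** By Lemmas 3.4 and 3.5, every codeword with agreement at least $\alpha$ lies in $\mathcal H$. Apply Lemma 2.2 with $u=s^2$, noting that $\ell/(\alpha-R)\le s+2$. Since $\ell<s+2$ and $n<q$, the running time follows from Lemmas 2.1, 2.2 and 3.5. The deterministic algorithm replaces Step 4 by a test of every member of $\mathcal H$. ◀

Finally we set the parameters. Take $s=\lceil\ell/\epsilon\rceil$ and $m=4(s^2+s+1)$, and obtain $\beta$ from Lemma 3.2. This proves our main result.

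▶ **Theorem 3.7.** *Let $\ell\geq1$ and $0<\epsilon<1$. Let $q$ be any prime power, and let $1\le k\le n<q$ satisfy $2R+\epsilon\le1$, where $R=k/n$. In deterministic time $q^{O(\ell^2/\epsilon^2)}$ one can construct an $[n,k]$ RS code over $\mathbb{F}_{q^m}$, with $m=O(\ell^2/\epsilon^2)$, that has the following properties:*

*(i) It is $(2R+\epsilon,\ell,L)$-list recoverable with $L=(2\ell/\epsilon)^{O(\ell^2/\epsilon^2)}$.*

*(ii) A randomized algorithm finds the list with probability at least $1-1/n$ in time $O_{\ell,\epsilon}(n\,\mathrm{poly}(\log q))$.*

*(iii) A deterministic algorithm finds the list in time $q^{O(\ell^2/\epsilon^2)}$.*

In any fixed characteristic we can take $q=O(n)$.

### 3.3 Fields of quadratic size

At the cost of a larger agreement, we can take $m=2$ and dispense with generic elements.

▶ **Theorem 3.8.** *Fix $\ell\geq1$ and $R,\epsilon>0$ such that $\alpha=(4\ell R^2)^{1/3}+\epsilon\le1$. Let $q$ be a sufficiently large prime power, and let $n=q-1$ and $k=\lfloor Rn\rfloor$. For every primitive element $\beta$ of $\mathbb{F}_{q^2}$, the code $C_\beta$ is $(\alpha,\ell,O_{\ell,R,\epsilon}(n^2))$-list recoverable in deterministic time $\mathrm{poly}(n)$.*

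**Proof.** Put $Q=q^2$, $\alpha_0=(4\ell R^2)^{1/3}$ and $\mu=\lceil2/\epsilon\rceil$. Since $\alpha_0<1$, we have $R<1/2$.

*Interpolation.* This step is the trivariate interpolation of [22]. Let $D=(\mu+2)\alpha_0n$. Give the variables $T,Y,Z$ the weights $1,2Rn,2Rn$. The number of monomials of weight at most $D$ is at least the volume of the corresponding simplex, which is
$$\frac{D^3}{6(2Rn)^2}=\frac{\ell n(\mu+2)^3}{6}>\ell n\binom{\mu+2}{3}.$$
So we can find a nonzero polynomial $P_0(T,Y,Z)$ of weight at most $D$ that vanishes with multiplicity $\mu$ at all the points $(a,a^{k-1}y,a^{k-1}y^q)$ with $y\in S_a$.

Let $f$ have agreement at least $\alpha$, and write $G=G_f$. The polynomial $T^{k-1}G$ has degree less than $2Rn$. So $P_0(T,T^{k-1}G,T^{k-1}G^\sigma)$ has degree at most $D$. By (1), it has at least $\mu\alpha n>D$ roots, counted with multiplicity. It is therefore zero.

Let $F=K(T)$ and $P(Y,Z)=P_0(T,T^{k-1}Y,T^{k-1}Z)\in F[Y,Z]$. Then $P\neq0$ and $P(G,G^\sigma)=0$. The total degree of $P$ is at most $h=\lceil D/(2Rn)\rceil$, which does not depend on $n$.

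*Elimination.* Let $\iota$ be the $K$-automorphism of $F$ given by $T\mapsto\beta^q/T$, and put $\gamma=\beta^{1-q}$. From $G^\sigma(T)=f^\sigma(T+\beta^q/T)$ and $G(\beta/T)=G(T)$ we get
$$\iota(G^\sigma)=G^\sigma,\qquad \iota(G)=G(\gamma T).$$

Write $P=P_1(Z)P_2(Y,Z)$, where $P_1\in F[Z]$ is the greatest common divisor of the coefficients of the powers of $Y$. Then $P_2$ has no nonconstant factor in $F[Z]$. If $P_2$ does not involve $Z$, put $E_0=P_2$. Otherwise put
$$E_0(Y,Y')=\mathrm{Res}_Z\left(P_2(Y,Z),\,P_2^\iota(Y',Z)\right).$$
A common factor of the two arguments can involve neither $Y$ nor $Y'$, so it lies in $F[Z]$ and is constant. Hence $E_0\neq0$ in both cases.

Suppose that $P_2(G,G^\sigma)=0$. Applying $\iota$ gives $P_2^\iota(G(\gamma T),G^\sigma)=0$. A resultant lies in the ideal generated by its arguments, so in both cases $E_0(G(T),G(\gamma T))=0$. Suppose instead that $P_1(G^\sigma)=0$. Since $\sigma^2$ is the identity, this gives $P_1^\sigma(G)=0$.

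Let $E\in K[T,Y,Y']$ be $P_1^\sigma(Y)E_0(Y,Y')$ with denominators cleared. It is nonzero and has degree at most $h^2+h$ in each of $Y$ and $Y'$. For every $f$ in the list,
$$E(T,G(T),G(\gamma T))=0. \tag{6}$$

*Root finding.* We solve (6) as in [13]. Let $\theta$ be a root of $T^{Q-1}-\gamma$. Then $\theta^{Q^e}=\gamma^e\theta$ for all $e\geq 0$. Since $\gamma$ has order $q+1$, the degree of $\theta$ over $K$ is $q+1$.

Divide $E$ by the highest power of the minimal polynomial of $\theta$ that divides it. This preserves (6) and makes $E(\theta,Y,Y')$ nonzero. Since $G(\gamma\theta)=G(\theta^Q)=G(\theta)^Q$, the element $G(\theta)$ is a root of $E(\theta,Y,Y^Q)$. For $Q>h^2+h$ this univariate polynomial is nonzero, and its degree is at most $(h^2+h)(Q+1)$.

The value $G(\theta)$ determines $f$, because $T^{k-1}G$ has degree at most $2k-2<q+1$. This proves the bound on the list size. The algorithm computes $E$, finds the roots in $K(\theta)$, recovers the candidates by linear algebra, and checks their agreement. Every step takes time $\mathrm{poly}(n)$. ◀

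## 4 Construction for long input lists

In compressed sensing, $\ell$ grows with the sparsity, and the number of measurements is the block length times the alphabet size. The alphabet should then be not much larger than $\ell$, while a low rate is acceptable. A substitution of higher degree achieves this.

▶ **Theorem 4.1.** *Let $k\geq2$ and $s,\ell\geq1$ be integers, and let $0<\alpha\le1$. Let $q$ be a prime power with*
$$q\geq\frac2\alpha\,(ks)^3\left(\frac{2\ell}{\alpha}\right)^{1/s}, \tag{7}$$
*and put $Q=q^s$. In deterministic time $\mathrm{poly}(q)$ one can construct an $[n,k]$ RS code over $\mathbb{F}_Q$, with $q/(ks)\le n\le q$, that is $(\alpha,\ell,Q)$-list recoverable in deterministic time $\mathrm{poly}(Q)$.*

**Proof.** Let $\tau$ have degree $ks$ over $\mathbb{F}_q$. For $0\le i<s$, let $\tau_i\in\mathbb{F}_{q^{ks}}$ be the element with $\tau_i^{q^i}=\tau$. These $s$ elements have degree $k$ over $\mathbb{F}_Q$ and are pairwise non-conjugate over $\mathbb{F}_Q$. By the Chinese remainder theorem, there is $\psi\in\mathbb{F}_Q[T]$ of degree less than $ks$ with $\psi(\tau_i)=\tau$ for all $i$. It is nonconstant, because $\tau\notin\mathbb{F}_Q$.

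Take $\psi(\mathbb{F}_q)$ as the set of evaluation points. Its size $n$ is at least $q/(ks)\geq k$. Let $I\subseteq\mathbb{F}_q$ contain one preimage of each point. For a message $f$, put $g=f\circ\psi$. With $\sigma$ as before,
$$g^{\sigma^i}(a)=g(a)^{q^i}\ \ (a\in I),\qquad g^{\sigma^i}(\tau)=g(\tau_i)^{q^i}=f(\tau)^{q^i}. \tag{8}$$

Let $h=\lfloor(2\ell/\alpha)^{1/s}\rfloor$. Consider polynomials $P(T,Y_0,\dots,Y_{s-1})$ over $\mathbb{F}_Q$ of degree less than $\alpha n/2$ in $T$ and at most $h$ in each $Y_i$. They have at least $(\alpha n/2)(h+1)^s>\ell n$ coefficients. So we can find a nonzero one that vanishes at $(a,y,y^q,\dots,y^{q^{s-1}})$ for all $a\in I$ and $y\in S_a$.

By (7), the degree of $P(T,g,g^\sigma,\dots,g^{\sigma^{s-1}})$ is less than $\alpha n/2+(ks)^2h\le\alpha n$. By the first identity in (8), this polynomial is therefore zero whenever $f$ has agreement at least $\alpha$.

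Divide $P$ by the highest power of the minimal polynomial of $\tau$ over $\mathbb{F}_Q$ that divides it, and then put $T=\tau$. By the second identity in (8), $f(\tau)$ is a root of
$$P\left(\tau,Y,Y^q,\dots,Y^{q^{s-1}}\right).$$
Since $h<q$, this polynomial is nonzero and has degree less than $Q$. The value $f(\tau)$ determines $f$. So the list has fewer than $Q$ members, and we obtain them by finding the roots in $\mathbb{F}_{q^{ks}}$ and checking agreement. The time bounds follow from Section 2, as $ks\le q$. ◀

For example, let $\alpha=1/2$, $\ell\geq4$ and $0<\delta<1$. Take $s=\lceil\delta\log\ell/\log(k\log\ell)\rceil$, and let $q$ be the least power of two that satisfies (7). Then the block length is $(k\log\ell)^{O(1/\delta)}$, and the alphabet and the output list have size at most $4\ell^{1+6\delta}(k\log\ell)^6$.

**From list recovery to filtering.** We now use these codes in the filtering argument of [21]. Choose $N$ codewords $c_1,\dots,c_N$. The *Kautz-Singleton matrix* $M=M_{\mathrm{RS}\circ\mathrm{ID}}$ has a row for each position $a$ and symbol $b$. Its entry in column $j$ is $1$ if $c_j(a)=b$, and $0$ otherwise. For $x\in\mathbb{R}^N$, let $H_d(x)$ be a set of $d$ coordinates of largest magnitude, and let $x_{H_d(x)}$ be $x$ with all other coordinates set to zero.

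▶ **Corollary 4.2.** *Let $N\geq4$, $1\le d\le N$, $s\geq1$ and $0<\epsilon\le1$. There is an explicit Kautz-Singleton matrix $M$ with $N$ columns and*
$$t=O_s\left((d/\epsilon)^{1+1/s}\log^{3s+3}N\right)$$
*rows that has the following property. Given $y=Mx+\nu$ with $x\in\mathbb{R}^N_{\geq0}$, a deterministic algorithm runs in time $\mathrm{poly}(t)$ and outputs a set of size $O_s((d/\epsilon)\log^{3s}N)$ that contains*
$$\left\{j\in[N]\ \middle|\ x_j>\frac\epsilon d\,\|x-x_{H_d(x)}\|_1+\frac4n\|\nu\|_1\right\},$$
*where $n$ is the number of ones in each column.*

**Proof.** Put $c=\lceil1/\epsilon\rceil$. Apply Theorem 4.1 with $\alpha=1/2$, $k=\lceil\log N\rceil$, $\ell=(c+1)d$, and the least power of two $q$ that satisfies (7). The bounds on $t\le q^{s+1}$ and on the list size $q^s$ follow. Let $S_a$ consist of the $\ell$ symbols $b$ with the largest values $y(a,b)$, and output the columns found by list recovery.

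Put $\eta=2\|\nu\|_1/n$ and $\lambda=(\|x-x_{H_d(x)}\|_1+\eta)/(cd)$. At least half of the positions carry noise of $\ell_1$ norm at most $\eta$. Fix such a position $a$. At most $d$ of its rows contain a coordinate of $H_d(x)$. The absolute values of the other measurements at $a$ sum to at most $cd\lambda$. So at most $d+cd=\ell$ measurements at $a$ exceed $\lambda$.

If $j$ belongs to the displayed set, non-negativity gives $y(a,c_j(a))\geq x_j-\eta>\lambda$. Hence $c_j(a)\in S_a$ for at least half of the positions, and $j$ is output. ◀

## A Missing Proofs from Section 2

### A.1 Proof of Lemma 2.1

**Proof.** We maintain a nonsingular $r\times r$ matrix over $K[T]$ whose rows satisfy the conditions processed so far, together with upper bounds $d_1,\dots,d_r$ on the degrees of its rows. We start with the identity matrix and all $d_i=0$.

To process a condition at the point $a$, let $\rho_i$ be the value of its left side on row $i$. Call these values the residuals. If they are all zero, do nothing. Otherwise choose $\pi$ with $\rho_\pi\neq0$ and with $d_\pi$ as small as possible. Subtract $\rho_i/\rho_\pi$ times row $\pi$ from each other row $i$. Then multiply row $\pi$ by $T-a$ and increase $d_\pi$ by one. This preserves nonsingularity, the earlier conditions and the degree bounds, and it enforces the new condition. At the end $\sum_id_i\le u$, so some row has degree at most $u/r$.

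The row operations depend only on the $d_i$ and the residuals. Given the current residuals of a block of conditions, we recursively compute the matrix of row operations for its first half. The entries of this matrix have degree at most the size of the block. We evaluate it at the points of the second half and update their residuals. We then recurse on the second half and multiply the two matrices. With fast multiplication and multipoint evaluation, the total cost is $u\,\mathrm{poly}(r,\log u)$. ◀

### A.2 Proof of Lemma 2.2

**Proof.** Pad each input set to a list of exactly $\ell$ entries. One trial starts from $\mathcal H$ and makes at most $u$ steps. In each step, choose a position $a$ and an entry $y$ of its list uniformly at random, and restrict the current affine space to the codewords with symbol $y$ at $a$. As soon as the space is a single codeword, stop and output it.

Fix $c\in\mathcal H$ with agreement at least $\alpha$. Suppose that the current space contains $c$ and some other codeword $c'$. They coincide in fewer than $k$ positions. So at least $(\alpha-R)n$ positions satisfy $c(a)\in S_a$ and $c'(a)\neq c(a)$. With probability at least $(\alpha-R)/\ell$, the next step therefore keeps $c$ and lowers the dimension. Hence a trial outputs $c$ with probability at least $1/L$.

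A trial outputs at most one codeword, so there are at most $L$ such $c$. After $\lceil L\ln(nL)\rceil$ trials, all of them have appeared with probability at least $1-1/n$. We check the agreement of each output against the original sets. Each trial, together with its check, takes time $n\,\mathrm{poly}(u,\ell,m,\log q)$. ◀
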